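# The leading term of the Poisson approximation error for stabilizing functionals of determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the points selected by a stabilizing score from a determinantal process with Hermitian kernel and bounded intensity. Otto bounded their Kantorovich–Rubinstein distance to a Poisson process from above, for stationary processes and monotone scores. Without these two assumptions, we prove upper and lower bounds that agree up to a factor 4 and an explicit remainder. The remainder accounts for the truncation of the score, for triples of nearby points and for the tail of the kernel. For stationary processes and translation-invariant scores we identify the distance itself, up to this remainder, a quadratic term and a boundary term. As an application, we treat large $k$-th nearest neighbor balls of the Ginibre process in a window of diameter of order $n$, with $k$ and the expected number of such balls fixed. The distance is asymptotic to an explicit multiple of $n^{-2}\sqrt{\log n}$ for $k=1$, and of $(\log n)^{-3}$ for $k\ge2$.

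## 1. Introduction

Determinantal point processes describe repelling particles, such as free fermions and the eigenvalues of certain random matrices. Extreme features of such a process $\xi$ in a window $W$ are recorded by thinnings
$$\Xi=\sum_{x\in\xi\cap W}g(x,\xi)\,\delta_x ,$$
where $g(x,\xi)\in\{0,1\}$ indicates a rare configuration around $x$.

Building on results for Poisson input [6, 10], Otto [19, Theorem 1] bounded the Kantorovich–Rubinstein (KR) distance between $\Xi$ and a Poisson process. He assumes that $\xi$ is stationary with a decaying kernel, and that $g$ is stabilizing, monotone and subject to a deterministic packing condition. For large nearest neighbor balls of the Ginibre process he obtained the rate $n^{\epsilon-1/16}$, and he asked for an extension to $k$-th nearest neighbors. Lopatto and Otto [15] obtained the same exponent for Ginibre matrices, and Moreillon [17] used their theorem to prove a Gumbel law with explicit centering. The Poisson approximation estimates in these papers are upper bounds.

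Here we determine how large the error actually is.

(i) We bound the KR distance from both sides in terms of the short-range pair correlations of $\Xi$, up to an explicit remainder. No monotonicity or packing condition is needed. In the translation-invariant case we find the leading term with its constant. This gives an asymptotic equality whenever the remainder terms are of smaller order.

(ii) For the Ginibre process and each fixed $k$, we show that the remainder terms are of smaller order, and we evaluate the leading term. This gives the exact rate for $k=1$ and answers Otto's question for $k\ge2$, where the rate turns out to be logarithmic.

Section 2 states the results. Section 3 collects facts on determinantal processes and derives a second-order expansion. Theorems 1 and 2 are proved in Sections 4 and 5.

## 2. Model and main results

Let $K$ be a locally trace class self-adjoint operator on $L^2(\mathbb R^d)$ with $0\le K\le1$. We use a kernel of the form $K(x,y)=\int K^{1/2}(x,u)\overline{K^{1/2}(y,u)}\,du$ and assume that $K(x,x)\le\rho<\infty$. Let $\xi$ be the determinantal process with correlation functions
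$$\rho_m(\mathbf x)=\det(K(x_i,x_j))_{i,j\le m},\qquad \mathbf x=(x_1,\dots,x_m).$$
Its Palm and reduced Palm versions at $\mathbf x$ are denoted by $\xi^{\mathbf x}$ and $\xi^{\mathbf x!}$. We write $|A|$ for Lebesgue measure and $B_r(x)$ for the closed ball, with $B_r=B_r(0)$. The restrictions of a counting measure $\omega$ to $A$ and $A^c$ are written $\omega\cap A$ and $\omega\setminus A$.

For finite measures put $d_{TV}(\omega,\omega')=\sup_A|\omega(A)-\omega'(A)|$. For counting measures, this is the least number of additions, deletions and moves of single points that turns $\omega$ into $\omega'$. Let $\mathrm{Lip}$ be the class of measurable functions of finite counting measures that are 1-Lipschitz for this metric. Then
$$\mathbf{d_{KR}}(\Xi,\zeta)=\sup_{h\in\mathrm{Lip}}|\mathbb Eh(\Xi)-\mathbb Eh(\zeta)|.$$

Let $W$ be compact with $|W|>0$, and let $g$ be a measurable $\{0,1\}$-valued score. Let $\Xi$ be as in the introduction, with intensity measure $\mathbf L$. Fix compact sets $S\ni0$ and $T=-T$ such that
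$$\ell:=\operatorname{dist}(S-S,\ \mathbb R^d\setminus T)>0,$$
and put $S_x=x+S$, $T_x=x+T$ and $T'_x=x+T+T$.

Let $\tilde g$ be any score satisfying $\tilde g(x,\omega)=\tilde g(x,\omega\cap S_x)$. If $g$ stabilizes with a stopping set $\mathcal S$, as in [19], one takes $\tilde g(x,\omega)=g(x,\omega)\mathbf 1\{\mathcal S(x,\omega)\subset S_x\}$. The points selected by $\tilde g$ have correlation functions
$$q_m(\mathbf x)=\rho_m(\mathbf x)\,\mathbb E\prod_{i\le m}\tilde g(x_i,\xi^{\mathbf x}).$$
Let $\Delta=\{(x,y)\in W^2:y\in T_x\}$ and $\Gamma(x,y)=q_2(x,y)-q_1(x)q_1(y)$. The leading term depends on the masses of the positive and negative parts of $\Gamma$,
$$\gamma_\pm=\int_\Delta\Gamma^\pm,\qquad\gamma=\gamma_++\gamma_- .$$
We also need
$$
\begin{aligned}
E_1&=\int_WK(x,x)\,\mathbb P\big(g(x,\xi^x)\ne\tilde g(x,\xi^x)\big)\,dx,\\
E_2&=\int_\Delta q_1(x)q_1(y)\,d(x,y),\qquad E_3=\int_\Delta q_2(x,y)\,d(x,y),\\
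E_4&=\int_W\int_{(W\cap T'_x)^2}\big[q_3(x,y,z)+q_2(x,y)q_1(z)+q_1(x)q_2(y,z)+q_1(x)q_1(y)q_1(z)\big]\,d(y,z)\,dx,\\
F&=|W|(1+\rho|S|)\,\theta,\qquad\theta=\sup_{u}\int_{W+S}\mathbf 1\{|u-w|\ge\ell\}\,|K(u,w)|^2\,dw,\\
R&=E_1+E_4+(1+\rho|T|)F .
\end{aligned}
$$
Finally, let $m(\Lambda)=\max_{j\ge0}e^{-\Lambda}\Lambda^j/j!$.

**Theorem 1.** *Let $\zeta$ be a Poisson process with intensity measure $\mathbf L$, and let $\Lambda=\mathbf L(W)$. The following statements hold with an absolute constant $c$.*

*(a)* $\ \mathbf{d_{KR}}(\Xi,\zeta)\le2E_1+E_2+E_3+cF$.

*(b)* $\ \frac12\max(\gamma_+,\gamma_-)-cR\le\mathbf{d_{KR}}(\Xi,\zeta)\le\gamma_++\gamma_-+cR$.

*(c) Suppose that $\xi$ is stationary and $\tilde g$ is translation invariant. Put $\varepsilon=|\{x\in W:T_x\not\subset W\}|/|W|$. Then*
$$\Big|\mathbf{d_{KR}}(\Xi,\zeta)-\frac{\max(\gamma_+,\gamma_-)+m(\Lambda)\,|\gamma_+-\gamma_-|}2\Big|\le c\,(R+\gamma^2+\varepsilon\gamma).$$

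Thus (c) is an asymptotic equality along any sequence for which $\gamma\to0$, $\varepsilon\to0$ and $R=o(\gamma)$.

For the application, let $\xi$ be the Ginibre process on $\mathbb C$, whose kernel is $K(z,w)=\pi^{-1}e^{z\bar w-(|z|^2+|w|^2)/2}$. Fix $k\ge1$, $\tau>0$ and a compact set $W_0$ with $|W_0|>0$ and $|\partial W_0|=0$. Let $r_k(x)$ be the distance from $x\in\xi$ to its $k$-th nearest neighbor. The function
$$p(v)=\pi^{-1}\,\mathbb P\big(\xi^{0!}(B_v)\le k-1\big)$$
decreases continuously from $1/\pi$ to $0$. For large real $n$, choose $v_n$ with $p(v_n)=\tau/n^2$, and set
$$\Psi_n=\sum_{x\in\xi\cap nW_0}\mathbf 1\{r_k(x)>v_n\}\,\delta_{x/n}.$$

**Theorem 2.** *Let $\nu$ be a Poisson process of intensity $\tau$ on $W_0$, and let $\Lambda=\tau|W_0|$. As $n\to\infty$, we have $v_n^4\sim8\log n$ and*
$$\mathbf{d_{KR}}(\Psi_n,\nu)\sim\Lambda\,(1+m(\Lambda))\times\begin{cases}4\sqrt2\,\pi\tau\,\dfrac{\sqrt{\log n}}{n^2},&k=1,\\[3mm]\dfrac{3\pi^4}{256\,(\log n)^3},&k\ge2.\end{cases}$$

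**Corollary 3.** *(a) For each fixed $k\ge1$ and $t\in\mathbb R$,*
$$\mathbb P\Big(v_n^3\big(\max_{x\in\xi\cap nW_0}r_k(x)-v_n\big)\le t\Big)\to\exp(-\Lambda e^{-t}).$$
*(b) Let $W_0$ lie in the open unit disc and let $n=\sqrt N$. Then Theorem 2 remains true, with the same $v_n$, when $\Psi_n$ is built from the eigenvalues of an $N\times N$ matrix with independent standard complex Gaussian entries.*

**Remark 4.** (i) Part (a) of Theorem 1 is the counterpart of [19, Theorem 1]; parts (b) and (c) have no analogue there. If $|K(x,y)|\le\phi(|x-y|)$ with $\phi$ decreasing, then
$$F\le(1+\rho|S|)\,|W+S|^2\,\phi(\ell)^2,$$
whereas the corresponding term in [19] is linear in $\phi$. The separation is measured slightly differently: for balls $S=B_s$ and $T=B_t$, we use $t-2s$ in place of $t-s$.

(ii) Let $\zeta'$ be a Poisson process with another finite intensity measure $\mathbf M$. Then
$$\mathbf{d_{KR}}(\zeta,\zeta')\le d_{TV}(\mathbf L,\mathbf M)\le\mathbf{d_{KR}}(\Xi,\zeta').$$
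For the first inequality see [10]; for the second, test with $h(\omega)=\omega(A)$. So the upper bounds hold for $\zeta'$ after adding $d_{TV}(\mathbf L,\mathbf M)$, and no choice of $\mathbf M$ improves the distance by more than a factor 2.

(iii) The case $k=1$, $W_0=B_1$ of Theorem 2 is the setting of [19, Theorem 2]. The relation $v_n^4\sim4\log n$ stated there corresponds to a window whose area is of order $n$. For area of order $n^2$ the constant is 8. For matrices and $k=1$, Corollary 3(b) gives the exact order $\sqrt{\log N}/N$. The bound in [15], which uses a location-dependent radius, is $N^{\epsilon-1/16}$. The matrix version of Corollary 3(a) for $k=1$ is due to Moreillon [17].

## 3. Preliminaries

### 3.1. Palm calculus and negative association

We use the following facts about determinantal processes whose kernels are Hermitian positive contractions.

**(P1)** If $G=(K(x_i,x_j))$ is invertible, then $\xi^{\mathbf x!}$ is determinantal with kernel
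$$K^{\mathbf x}(u,w)=K(u,w)-\sum_{i,j}K(u,x_i)(G^{-1})_{ij}K(x_j,w),$$
and $0\le K^{\mathbf x}\le K$ [21]. We always use this version of the Palm process.

**(P2)** If $K_1\le K_2$, the two processes can be coupled so that the first is contained in the second [12, Theorem 3].

**(P3)** Bounded increasing functions of the restrictions to two disjoint sets have nonpositive covariance [16, Theorem 3.7]. By truncation, this extends to square integrable functions.

**(P4)** A process with trace class kernel $\sum_j\lambda_j\phi_j\otimes\bar\phi_j$, with $(\phi_j)$ orthonormal, can be sampled in two steps. First put each $j$ into a set $I$ independently with probability $\lambda_j$. Then sample the $\#I$ points of the process with kernel $\sum_{j\in I}\phi_j\otimes\bar\phi_j$ [14, Theorem 7].

Write $K_U=\mathbf 1_UK\mathbf 1_U$ for bounded $U$. Since $K_U-K^{\mathbf x}_U$ has rank at most $m$, eigenvalue interlacing and (P4) give
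$$\mathbb P(\xi^{\mathbf x!}(U)\le j)\le\mathbb P(\xi(U)\le j+m).\tag{1}$$
By (P4), we also have $\mathbb P(\xi(U)=0)=\det(1-K_U)$. Hence every such determinantal process $\eta$ satisfies, for bounded $A$ and $B$,
$$\mathbb P(\eta(A\cup B)=0)\,\mathbb P(\eta(A\cap B)=0)\le\mathbb P(\eta(A)=0)\,\mathbb P(\eta(B)=0).\tag{2}$$
This is the Hadamard–Fischer (Koteljanskii) inequality for principal minors of positive semidefinite matrices [13, Section 7.8]. One applies it to finite sections of $1-K$ in orthonormal bases of $L^2(A\setminus B)$, $L^2(A\cap B)$ and $L^2(B\setminus A)$, and passes to the limit.

### 3.2. Decay of correlation

In the rest of Section 3 we assume that $g=\tilde g$. We write $\Xi[\omega]$ for the thinning of a configuration $\omega$. In Sections 3 and 4, all implicit constants are absolute.

**Lemma 5.** *Let $m\in\{1,2\}$ and $\mathbf x\in W^m$. Let $V\subset W$ be a Borel set disjoint from every $T_{x_i}$, and let $\psi$ be measurable with $|\psi|\le1$. Then*
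$$\rho_m(\mathbf x)\,\mathbb E\Big[\psi(\Xi[\xi^{\mathbf x}]\cap V)\prod_ig(x_i,\xi^{\mathbf x})\Big]=q_m(\mathbf x)\,\mathbb E\psi(\Xi\cap V)+O\big(\rho^{m-1}F/|W|\big).$$

*Proof.* We may assume $\rho_m(\mathbf x)>0$. Put
$$\eta=\xi^{\mathbf x!},\qquad A=\bigcup_iS_{x_i},\qquad B=\{w\in W+S:\operatorname{dist}(w,A)\ge\ell\}.$$
Then $X=\prod_ig(x_i,\xi^{\mathbf x})$ is a function of $\eta\cap A$, and $Y=\frac12\psi(\Xi[\xi^{\mathbf x}]\cap V)$ is a function of $\eta\cap B$. Each changes by at most 1 when a point is added, so $\eta(A)\pm X$ and $\eta(B)\pm Y$ are increasing. Apply (P3) to the two pairs with equal signs and add, and then do the same for opposite signs. This gives
$$|\operatorname{Cov}(X,Y)|\le-\operatorname{Cov}(\eta(A),\eta(B))=\int_A\int_B|K^{\mathbf x}|^2 .$$
This is Newman's argument [18]; for point processes see [20].

Let $P=K-K^{\mathbf x}$ and $t=\operatorname{tr}P_B$. Since $0\le P\le1$, we have $\|P\mathbf 1_B\|_{HS}^2\le t$. The double integral is therefore at most $2m|S|\theta+2t$. By (P2), the laws of $\eta\cap B$ and $\xi\cap B$ differ by at most $t$ in total variation. So the error in the lemma is $O(\rho_m(\mathbf x)(|S|\theta+t))$.

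Finally, $\rho_m(\mathbf x)\le\rho^m$. Since $\det G\cdot\|G^{-1}\|\le(2\rho)^{m-1}$, (P1) gives $\rho_m(\mathbf x)\,t\le m(2\rho)^{m-1}\theta$. ∎

### 3.3. Poisson process approximation to second order

We use the generator form of Stein's method [3, 10] and iterate it once. For sums of independent variables, lower bounds, expansions and exact constants go back to [4], [2] and [11].

Write $D_xh(\omega)=h(\omega+\delta_x)-h(\omega)$ and $D^2_{x,y}=D_xD_y$. Let $s\circ\omega$ be the independent thinning of $\omega$ with retention probability $s$. Let $\zeta_{1-s}$ be an independent Poisson process with intensity measure $(1-s)\mathbf L$. For $h\in\mathrm{Lip}$ define
$$\varphi_x(\omega)=\int_0^1\mathbb ED_xh(s\circ\omega+\zeta_{1-s})\,ds,$$
$$\varphi_{x,y}(\omega)=D_y\varphi_x(\omega)=\int_0^1s\,\mathbb ED^2_{x,y}h(s\circ\omega+\zeta_{1-s})\,ds .$$
Then $|\varphi_x|\le1$, $|\varphi_{x,y}|\le1$ and $\mathbb E\varphi_{x,y}(\zeta)=\frac12\mathbb ED^2_{x,y}h(\zeta)$. Differentiating $s\mapsto\mathbb Eh(s\circ\Xi+\zeta_{1-s})$ yields
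$$\mathbb Eh(\Xi)-\mathbb Eh(\zeta)=\mathbb E\sum_{x\in\Xi}\varphi_x(\Xi-\delta_x)-\int\mathbb E\varphi_x(\Xi)\,\mathbf L(dx).\tag{3}$$

**Proposition 6.** *Let $g=\tilde g$ and $h\in\mathrm{Lip}$. Then $|\mathbb Eh(\Xi)-\mathbb Eh(\zeta)|\le E_2+E_3+O(F)$, and*
$$\mathbb Eh(\Xi)-\mathbb Eh(\zeta)=\int_\Delta\mathbb E\varphi_{x,y}(\Xi\setminus T'_x)\,\Gamma(x,y)\,d(x,y)+O(R).\tag{4}$$

*Proof.* Put $u_x(\omega)=\varphi_x(\omega)-\varphi_x(\omega\setminus T_x)$. By Lemma 5 with $m=1$ and $\psi=\varphi_x$, the right side of (3) equals
$$\mathbb E\sum_{x\in\Xi}u_x(\Xi-\delta_x)-\int\mathbb Eu_x(\Xi)\,\mathbf L(dx)+O(F).\tag{5}$$
If $y_1,\dots,y_r$ are the points of $\omega$ in $T_x$, then
$$u_x(\omega)=\sum_{i\le r}\varphi_{x,y_i}\big((\omega\setminus T_x)+\delta_{y_1}+\dots+\delta_{y_{i-1}}\big).$$
Thus $|u_x(\omega)|\le\omega(T_x)$, which proves the first claim.

The argument of the $i$-th summand equals $\omega\setminus T'_x$ unless $\omega-\delta_{y_i}$ has a point in $T'_x$. Hence
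$$\Big|u_x(\omega)-\sum_{y\in\omega\cap T_x}\varphi_{x,y}(\omega\setminus T'_x)\Big|\le2\sum_{y\in\omega\cap T_x}(\omega-\delta_y)(T'_x).$$
Replacing $u_x$ in (5) by the sum on the left therefore costs at most $2E_4$.

For $y\in T_x$ we have $T_x\cup T_y\subset T'_x$, so Lemma 5 applies with $V=W\setminus T'_x$ and $\psi=\varphi_{x,y}$. We use it at the pair $(x,y)$ in the first term of (5), and at the point $y$ in the second. Each application costs $O(\rho|T|F)$ after integration, and (4) follows. ∎

## 4. Proof of Theorem 1

*Step 1.* Assume that $g=\tilde g$. Part (a) and the upper bound in (b) follow from Proposition 6 and $|\varphi_{x,y}|\le1$. Below we use repeatedly that
$$\int_\Delta\mathbf L(T'_x)\,|\Gamma(x,y)|\,d(x,y)\le E_4.\tag{6}$$

**The lower bound in (b).** Join two points $x,y$ of a configuration $\omega$ if $(x,y)\in\Delta$ and $\Gamma(x,y)>0$. Let $M_+(\omega)$ be the maximal number of disjoint edges in this graph. Adding a point increases $M_+$ by 0 or 1. Moving a point therefore changes it by at most 1, so $M_+\in\mathrm{Lip}$. Moreover,
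$$D^2_{x,y}M_+(\omega)=\mathbf 1\{\Gamma(x,y)>0\}\qquad\text{if }(x,y)\in\Delta\text{ and }\omega(T'_x)=0.\tag{7}$$
For $h=M_+$, this gives
$$\varphi_{x,y}(\Xi\setminus T'_x)=\tfrac12\mathbf 1\{\Gamma(x,y)>0\}+O(\mathbf L(T'_x)).$$
By (4) and (6), $\mathbb Eh(\Xi)-\mathbb Eh(\zeta)=\frac12\gamma_++O(R)$. Using the edges with $\Gamma<0$ instead gives $-\frac12\gamma_-+O(R)$. This proves (b).

**Reduction of (c) to a variational problem.** Distinct configurations have distance at least 1, so $\varphi_{x,y}/2\in\mathrm{Lip}$. Therefore
$$|\mathbb E\varphi_{x,y}(\Xi\setminus T'_x)-\mathbb E\varphi_{x,y}(\zeta)|\le2\mathbf L(T'_x)+2\min(1,\mathbf{d_{KR}}(\Xi,\zeta)).$$
We also have $\gamma\min(1,\mathbf{d_{KR}}(\Xi,\zeta))\le\gamma^2+O(R)$. This is clear for $\gamma\ge1$ and follows from (b) otherwise. So (4) and (6) give
$$\mathbf{d_{KR}}(\Xi,\zeta)=\tfrac12\sup_{h\in\mathrm{Lip}}\mathcal A(h)+O(R+\gamma^2),\qquad\mathcal A(h)=\int_\Delta\mathbb ED^2_{x,y}h(\zeta)\,\Gamma(x,y)\,d(x,y).\tag{8}$$
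The supremum does not change when $\Gamma$ is replaced by $-\Gamma$. We may thus assume that $\gamma_+\ge\gamma_-$.

Under the hypotheses of (c), $\zeta$ has the law of $\beta_N$. Here $\beta_j$ consists of $j$ independent uniform points in $W$, and $N$ is an independent Poisson variable with mean $\Lambda$.

**Bounding the supremum from below.** Let $j_0$ be a mode of $N$, and put
$$h(\omega)=M_+(\omega)-\min(\omega(\mathbb R^d),\,j_0+1).$$
When a point is added, both $M_+$ and the minimum increase by 0 or 1. A move affects only $M_+$. Hence $h\in\mathrm{Lip}$. The second difference of $-\min(\omega(\mathbb R^d),j_0+1)$ is $\mathbf 1\{\omega(\mathbb R^d)=j_0\}$. By (6) and (7),
$$\mathcal A(h)=\gamma_++m(\Lambda)(\gamma_+-\gamma_-)+O(E_4).\tag{9}$$

**Bounding the supremum from above.** Let $(X_\pm,Y_\pm)$ have the symmetric density $\Gamma^\pm\mathbf 1_\Delta/\gamma_\pm$; a term with $\gamma_\pm=0$ is omitted. Since $\Gamma(x,y)$ depends only on $y-x$, the density of $X_\pm$ is maximal on $\{x:T_x\subset W\}$. It is thus at least $1/|W|$ there. So the law of $X_\pm$ is within $\varepsilon$ of the uniform law in total variation.

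Fix $h\in\mathrm{Lip}$, and let $X,Y$ be independent and uniform in $W$. Put
$$H_j(x)=\mathbb E[h(\beta_j+\delta_x)-h(\beta_j)],\qquad H_j(x,y)=\mathbb E[h(\beta_j+\delta_x+\delta_y)-h(\beta_j)],$$
and let $H_j^*(x)$ be the essential supremum of $H_j(x,\cdot)$ on $W$. Set $s_j=\mathbb EH_j(X)\in[-1,1]$, so that $\mathbb EH_j(X,Y)=s_j+s_{j+1}$. Moving or deleting the point $y$ shows that, for almost all $y$,
$$H^*_j(x)-1\le H_j(x,y)\le H^*_j(x),\qquad H^*_j(x)\le1+H_j(x).\tag{10}$$
Consequently $t_j:=\mathbb EH_j^*(X)-2s_j$ satisfies
$$t_j\le1-s_j+\min(0,s_{j+1})\le1+s_j^--s_{j+1}^- .$$
By unimodality, the laws of $N$ and $N+1$ have total variation distance $m(\Lambda)$. Since $0\le s_j^-\le1$, it follows that $\mathbb Et_N\le1+m(\Lambda)$.

Now $\mathbb ED^2_{x,y}h(\beta_j)=H_j(x,y)-H_j(x)-H_j(y)$. By (10), its mean at $(X_+,Y_+)$ is at most $t_j+O(\varepsilon)$, and its mean at $(X_-,Y_-)$ is at least $t_j-1-O(\varepsilon)$. Therefore
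$$\mathcal A(h)\le\gamma_-+(\gamma_+-\gamma_-)\,\mathbb Et_N+O(\varepsilon\gamma)\le\gamma_++m(\Lambda)(\gamma_+-\gamma_-)+O(\varepsilon\gamma).$$
Together with (8) and (9), this proves (c).

*Step 2.* For general $g$, let $\tilde\Xi$, $\tilde\zeta$ and $\tilde\Lambda$ be the objects associated with $\tilde g$. The natural couplings give $\mathbf{d_{KR}}(\Xi,\tilde\Xi)\le E_1$ and $\mathbf{d_{KR}}(\zeta,\tilde\zeta)\le E_1$. Also,
$$\gamma\,|m(\Lambda)-m(\tilde\Lambda)|\le\gamma\min(1,E_1)\le\gamma^2+E_1 .$$
The theorem follows from Step 1 and the triangle inequality. ∎

## 5. Proof of Theorem 2

Throughout this section, $v\to\infty$, $B=B_v$, $p=p(v)$ and
$$g(x,\omega)=\tilde g(x,\omega)=\mathbf 1\{\omega(B_v(x)\setminus\{x\})\le k-1\}.$$
Thus $q_1=p$. Implicit constants may now depend on $k$, $\tau$ and $W_0$. A quantity is called *negligible* if it is $O(v^{-j})$ for every $j$.

### 5.1. A single ball

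The operator $K$ projects onto the closed span $\mathcal H$ of the orthonormal functions
$$e_j(z)=(\pi j!)^{-1/2}z^je^{-|z|^2/2},\qquad j\ge0.$$
The kernel of $\eta:=\xi^{0!}$ is obtained by omitting $e_0$. The $e_j$ remain orthogonal on every centered disc or annulus.

Let $Z_t$ be Poisson with mean $t$, and put
$$G_j(t)=\mathbb P(Z_t\le j)=\int_{|z|^2>t}|e_j|^2,\qquad\chi_j(t)=-\frac{G_j'(t)}{G_j(t)}=\frac{\mathbb P(Z_t=j)}{G_j(t)}\le1 .$$
If $t\to\infty$ and $j/t\to s<1$, then
$$\frac1{\chi_j(t)}=\sum_{i=0}^j\prod_{l=0}^{i-1}\frac{j-l}t\to\frac1{1-s}.$$
For large $t$ and $j>t$ we have $G_j(t)\ge1/3$, so $\sum_{j>t}\chi_j(t)\le3$. Bounded convergence now gives
$$\sum_{j\ge k}\chi_j(t)\sim t/2.\tag{11}$$

The eigenvalues of $K_B$ are $\lambda_j=1-G_j(v^2)$, and their sum is $v^2$. Put $w_j=\lambda_j/(1-\lambda_j)$. Let $I\subset\{1,2,\dots\}$ be the random set in (P4) for $\eta\cap B$, and let
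$$\mathbb Q=\mathbb P(\,\cdot\mid\eta(B)\le k-1),\qquad\mathcal G=\{\eta(B)=\eta(B_{\sqrt v})=k-1\}.$$
We also put
$$\kappa(z)=\sum_{j\ge k}\frac{|e_j(z)|^2}{1-\lambda_j},\qquad A=\{v<|z|\le v+v^{-2}\}.$$

**Lemma 7.** *(a) We have $p\sim\pi^{-1}\prod_{j\ge k}G_j(v^2)$ and $\log p=-v^4/4+O(v^2\log v)$.*

*(b) We have $\mathbb Q(I=\{1,\dots,k-1\})\to1$, and $\mathbb Q(\mathcal G^c)$ is negligible.*

*(c) Uniformly on $A$, $\kappa(z)\sim v^2/(2\pi)$. Uniformly for $|z|\ge3v/2$, $\kappa(z)=O(1)$.*

*Proof.* The sequence $(w_j)$ decreases, and $w_j\sim j!\,e^{v^2}v^{-2j}$ for fixed $j$. Hence, for fixed $j$,
$$\sum_{i>j}w_i\le w_{j+1}+v^2w_{j+2}+3v^2=o(w_j).$$
The probability that $I=\{i_1<\dots<i_m\}$ is proportional to $w_{i_1}\cdots w_{i_m}$. Since $i_l\ge l$, the total weight of the sets of size $m$ is at most $\prod_{l\le m}\sum_{i\ge l}w_i\sim w_1\cdots w_m$. So $\{1,\dots,k-1\}$ carries asymptotically all the weight under $\mathbb Q$. This proves the first claims in (a) and (b).

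For $j\le v^2$ we have $\mathbb P(Z_{v^2}=j)\le G_j(v^2)\le(j+1)\mathbb P(Z_{v^2}=j)$. Stirling's formula gives
$$\log G_j(v^2)=-v^2+j-j\log(j/v^2)+O(\log v).$$
The terms with $j>v^2$ contribute $O(v^2)$ in total. Since $\int_0^1(-1+s-s\log s)\,ds=-1/4$, part (a) follows.

The second claim of (b) is trivial for $k=1$, so let $k\ge2$. The same weight estimate gives $\mathbb Q(\#I<k-1)=O(1/w_{k-1})$. For fixed $J\ge k$, it also gives
$$\mathbb Q(\#I=k-1,\ \max I\ge J)=O(w_J/w_{k-1})=O(v^{-2(J-k+1)}).$$
Given $I$ with $\max I<J$, the expected number of points in $B\setminus B_{\sqrt v}$ is at most $\sum_{j<J}G_j(v)/\lambda_j=O(v^Je^{-v})$. As $J$ is arbitrary, (b) follows.

For (c), write $t=|z|^2$. Then
$$\pi\kappa(z)=\sum_{j\ge k}\chi_j(t)\,\frac{G_j(t)}{G_j(v^2)}.$$
Since $\chi_j\le1$, we have
$$e^{-3/v}\le G_j(t)/G_j(v^2)\le1\qquad\text{for }z\in A\text{ and all }j.\tag{12}$$
The first claim follows from (11). If $s=t/v^2\ge9/4$, each term of $\pi\kappa(z)$ with $j\le v^2$ is at most $e^{v^2-t}s^j\le e^{-v^2(s-1-\log s)}$. The other terms sum to at most 3. ∎

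We also need the conditional law of a projection process; see [7, Section 2].

**(P5)** Given $\eta\cap B=\{y_1,\dots,y_m\}$, the process $\eta\setminus B$ is determinantal. Its kernel is the orthogonal projection onto
$$\{f\mathbf 1_{B^c}:\ f\in\mathcal H,\ f(0)=f(y_1)=\dots=f(y_m)=0\}.$$

### 5.2. Two balls

The next lemma shows that, to leading order, two holes of radius $v$ with centers at least $v$ apart are no more likely than two independent holes. Leading-order hole probabilities are expressed through potential theory in [1, 9], and Laplace transforms are bounded by Dirichlet norms in [5]. We need a uniform error term, which we obtain by the classical smearing of charges; compare [8].

**Lemma 8.** *For fixed $m$, we have $\log\mathbb P(\xi(B)\le m)\le-v^4/4+O(v^2\log v)$. Uniformly for $|y|\ge v$,*
$$\log\mathbb P\big(\xi(B\cup B_v(y))\le m\big)\le-\frac{v^4}2-\frac{v^3(2v-|y|)^+}{50}+O(v^2\log v).$$

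*Proof. Step 1: a Laplace transform bound.* Put
$$\mathcal I(f)=\frac1\pi\int f-\frac1{8\pi}\int|\nabla f|^2 .$$
Let $f\ge0$ be $3v$-Lipschitz and vanish outside a set $U\subset B_{2v}$. We claim that
$$\log\mathbb P(\xi(U)\le m)\le-\mathcal I(f)+O(v^2\log v).\tag{13}$$
Since $\max f\le6v^2$, it suffices to prove this bound for $\log\mathbb E\exp(-\sum_{z\in\xi}f(z))$.

By (P2), we may replace $\xi$ by the process with kernel $\sum_{j<N}e_j\otimes\bar e_j$, where $N=\lceil4v^2\rceil$. Its joint density is $e^{-H}/\mathcal Z$, with
$$H=-\sum_{i\ne j}\log|z_i-z_j|+\sum_i|z_i|^2,\qquad \mathcal Z=\pi^N\prod_{j\le N}j!.$$
By Stirling's formula, $\log\mathcal Z=\frac12N^2\log N-\frac34N^2+O(N\log N)$.

Write $U^\sigma(z)=-\int\log|z-w|\,\sigma(dw)$ and $\mathcal E(\sigma)=\int U^\sigma d\sigma$. Let $\mu$ have density $1/\pi$ on $B_{\sqrt N}$. Direct computation gives
$$\mathcal E(\mu)=\tfrac14N^2-\tfrac12N^2\log N,\qquad2U^\mu(z)+|z|^2=N-N\log N+Q(z).$$
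Here $Q=0$ on $B_{\sqrt N}$, and $Q(z)=|z|^2-N-N\log(|z|^2/N)$ elsewhere. In particular, $\int e^{-Q}=O(N)$.

Let $\mu'$ be the sum of the uniform probability measures on the circles of radius $1/v$ around the $z_i$. Since $-\log|\cdot|$ is superharmonic and $U^\mu+|z|^2/2$ is subharmonic,
$$\mathcal E(\mu')\le-\sum_{i\ne j}\log|z_i-z_j|+N\log v,\qquad\int U^\mu d\mu'\ge\sum_iU^\mu(z_i)-\frac N{2v^2}.$$
Expanding the energy of $\sigma=\mu'-\mu$, we find
$$H+\log\mathcal Z\ge\mathcal E(\sigma)+\sum_iQ(z_i)-O(N\log N).$$
As $\sigma$ has total mass zero,
$$\mathcal E(\sigma)+\int f\,d\sigma=\frac1{2\pi}\int\big(|\nabla U^\sigma|^2+\nabla f\cdot\nabla U^\sigma\big)\ge-\frac1{8\pi}\int|\nabla f|^2 .$$
Also, $\sum_if(z_i)\ge\int f\,d\sigma+\frac1\pi\int f-3N$. Combining these estimates,
$$\mathcal Z^{-1}e^{-H-\sum_if(z_i)}\le e^{-\mathcal I(f)+O(N\log N)}\prod_ie^{-Q(z_i)}.$$
Integration proves (13).

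*Step 2: test functions.* The substitution $f\mapsto v^2f(\cdot/v)$ multiplies $\mathcal I$ by $v^4$, so we work with unit discs. The function $(1-|z|^2)^+$ has
$$\mathcal I=\frac1{2\pi}\int_{B_1}(2-3|z|^2)\,dz=\frac14 .$$
This proves the first claim. By (P3), it also proves the second for $|y|\ge2v$.

Now let $a=|y|/(2v)\in[\frac12,1)$ and $b=\sqrt{1-a^2}$. By stationarity and isotropy, we may place the centers at $\pm a$. Put
$$f_0(z)=\max(1-|z-a|^2,\ 1-|z+a|^2,\ 0)=(b^2+2a|\operatorname{Re}z|-|z|^2)^+ .$$
Removing a cap from each of the two discs gives
$$\mathcal I(f_0)=\frac12-\frac{J(a)}\pi,\qquad J(a)=\int_a^12\sqrt{1-s^2}\,(1-2s^2)\,ds .$$
We have $J(\frac12)=\frac\pi6-\frac{5\sqrt3}{16}<0$. The function $J$ decreases up to $1/\sqrt2$ and then increases to $J(1)=0$. Hence $\mathcal I(f_0)\ge\frac12$.

Add the function $f_1=\frac12(b-|z|)^+$, whose support lies in the union of the discs. In the interior of $B_b$, the Laplacian of $f_0$ is $-4$ plus $4a$ times length measure on the imaginary axis. Integration by parts gives
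$$\mathcal I(f_0+f_1)-\mathcal I(f_0)=\frac a\pi\int_{-b}^bf_1(is)\,ds-\frac1{8\pi}\int|\nabla f_1|^2=b^2\Big(\frac a{2\pi}-\frac1{32}\Big)\ge\frac{1-a}{25}.$$
Since $1-a=(2v-|y|)/(2v)$, the claim follows from (13). ∎

### 5.3. Correlations for $k=1$

The selected points behave like a hard-core process with exclusion distance $2v$.

**Lemma 9.** *Let $k=1$ and $r=|y|$. The following estimates hold uniformly, outside null sets.*

*(a) $q_2(0,y)=o(p^2)$ for $r\le2v-v^{-1/2}$.*

*(b) $q_2(0,y)=O(p^2)$ for $r\ge2v-v^{-1/2}$.*

*(c) $q_2(0,y)=p^2\big(1+O(e^{-(r-2v)^2/4})\big)$ for $r\ge2v+v^{2/3}$.*

*(d) $q_3=O(p^2e^{-v^4/2000})$.*

*Proof.* Put $U=B\cup B_v(y)$. We have $q_2(0,y)=0$ for $r\le v$. For $r>v$,
$$q_2(0,y)=\rho_2(0,y)\,\mathbb P(\xi^{(0,y)!}(U)=0).$$

(a) By (1) and Lemmas 7(a) and 8,
$$q_2(0,y)/p^2\le\exp\big(-v^{5/2}/50+O(v^2\log v)\big)\to0.$$

(b) By (P5), the intensity of $\eta$ outside $B$, given $\eta(B)=0$, is $\kappa$. Therefore
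$$\rho_2(0,y)\,\mathbb P(\xi^{(0,y)!}(B)=0)=p\,\kappa(y).$$
By symmetry, the same holds with $B_v(y)$ in place of $B$.

The lens $B\cap B_v(y)$ has area at most $2v^{-1/4}$. The Palm process has intensity at most $1/\pi$, so it avoids the lens with probability $1-o(1)$. Now (2) gives
$$q_2(0,y)\le(1+o(1))\,\frac{p^2\kappa(y)^2}{\rho_2(0,y)}.$$
Since $\rho_2(0,y)=\pi^{-2}(1-e^{-r^2})$, Lemma 7(c) proves (b).

(c) We may take $y=r>0$. The functions $e_j^y(z)=e^{ir\operatorname{Im}z}e_j(z-r)$ form an orthonormal basis of $\mathcal H$, which diagonalizes $K\mathbf 1_{B_v(y)}K$. Define the matrix
$$C_{jl}=\sqrt{w_jw_l}\,\langle e^y_l,e_j\rangle .$$
We first show that, for large $v$,
$$\|C\|_{HS}\le e^{-(r-2v)^2/4}.\tag{14}$$

A Gaussian integral gives
$$\sum_{j,l}\langle e_j,e_l^y\rangle\frac{\alpha^j(-\beta)^l}{\sqrt{j!\,l!}}=\exp\big(r\alpha+r\beta-\alpha\beta-r^2/2\big).$$
Let $a,b>0$ with $a+b\le r$. On the torus $|\alpha|=a$, $|\beta|=b$, the modulus of the right side is maximal at $(a,b)$. Indeed, for $|u|=|u'|=1$,
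$$ab\,|1-uu'|^2\le ab\,(|1-u|+|1-u'|)^2\le r\,(a|1-u|^2+b|1-u'|^2).$$
Cauchy's estimate therefore yields
$$|\langle e_j,e^y_l\rangle|\le\sqrt{j!\,l!}\;a^{-j}b^{-l}\exp\big(r(a+b)-ab-r^2/2\big).$$

Take $a=s_j+1$ and $b=s_l+1$, where $s_j=\min(j/v,v)$. For $j\le v^2$ we have $w_j\le j!\,e^{v^2}v^{-2j}$. For $j>v^2$, Chernoff's bound gives $w_j\le3e^{-v^2}(ev^2/j)^j$. In both cases, Stirling's formula shows that
$$\sqrt{w_j\,j!}\,(s_j+1)^{-j}=O\big(\sqrt{j+1}\,(1+1/v)^{-j}\,e^{v^2/2-vs_j}\big).$$
Apart from the factors $\sqrt{j+1}\,(1+1/v)^{-j}$ and $\sqrt{l+1}\,(1+1/v)^{-l}$, the resulting bound on $|C_{jl}|$ has exponent at most
$$v^2-r^2/2+(r-v)(s_j+s_l)-s_js_l+2r\le-(r-2v)^2/2+2r.$$
The inequality holds because the left side increases in $s_j,s_l\in[0,v]$. Summing over $j$ and $l$ gives $\|C\|_{HS}=O(v^2e^{2r-(r-2v)^2/2})$. This implies (14), since $r-2v\ge v^{2/3}$.

Let $V:\ell^2\oplus\ell^2\to\mathcal H$ map the two standard bases to $(\sqrt{\lambda_j}\,e_j)$ and $(\sqrt{\lambda_j}\,e^y_j)$. The discs are disjoint, so $\mathcal T:=K\mathbf 1_UK=VV^*$. Let $\mathsf D$ be diagonal with entries $1-\lambda_j$ in both blocks. Then
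$$1-V^*V=\mathsf D^{1/2}\begin{pmatrix}1&-C\\-C^*&1\end{pmatrix}\mathsf D^{1/2}.\tag{15}$$
Since $\prod_{j\ge0}(1-\lambda_j)=\pi pe^{-v^2}$, it follows that
$$\det(1-\mathcal T)=(\pi pe^{-v^2})^2\det(1-CC^*).$$

We have $K(\cdot,0)=\pi^{-1/2}e_0$ and $K(\cdot,y)=\pi^{-1/2}e_0^y$. By (P1) and the determinant formula for a rank-two perturbation,
$$q_2(0,y)=\pi^{-2}\det(1-\mathcal T)\det\mathsf J,\qquad\mathsf J=\big(\langle(1-\mathcal T)^{-1}f',f\rangle\big)_{f,f'\in\{e_0,e_0^y\}} .$$
Now use $V^*(1-\mathcal T)^{-1}V=(1-V^*V)^{-1}-1$ and (15), and read off the entries with index 0 in the two blocks. This gives
$$\lambda_0\mathsf J=e^{v^2}\big(\mathrm{Id}+O(\|C\|)\big)-\mathrm{Id}.$$
As $\lambda_0=1-e^{-v^2}$, we get $\mathsf J=e^{v^2}(\mathrm{Id}+O(\|C\|))$. Hence $q_2(0,y)=p^2(1+O(\|C\|_{HS}))$, and (14) proves (c).

(d) We may assume that the three points $x,y,z$ have mutual distances greater than $v$. Label them so that $|z-x|$ is the largest distance. Then the angle at $z$ is at most $\pi/2$. Hence
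$$z'=z+\frac{3v}4\,\frac{z-x}{|z-x|}$$
has distance greater than $5v/4$ from both $x$ and $y$. So $B_{v/4}(z')$ lies in $B_v(z)$ and is disjoint from $B_v(x)\cup B_v(y)$. By (1), (P3) and Lemma 8,
$$q_3(x,y,z)\le\exp\big(-v^4/2-v^4/1024+O(v^2\log v)\big).$$
Lemma 7(a) completes the proof. ∎

### 5.4. Correlations for $k\ge2$

Here the main contribution comes from two points in the same hole, at a distance of order $v^{-3}$.

**Lemma 10.** *Let $k\ge2$. Then*
$$\int_Bq_2(0,y)\,dy\sim12\pi^4p\,v^{-12},\qquad\int_{B^2}q_3(0,y,z)\,d(y,z)=O(p\,v^{-16}).$$
*Uniformly for $|y|\ge v$ and all $z$, both $q_2(0,y)$ and $q_3(0,y,z)$ are $O(p^{3/2})$.*

*Proof.* By (1), both quantities in the last claim are at most $\mathbb P(\xi(B\cup B_v(y))\le3k)$. That claim thus follows from Lemmas 7(a) and 8.

Let $M$ be the number of $y\in\eta\cap B$ with $g(y,\eta+\delta_0)=1$, so that $M\le k-1$ under $\mathbb Q$. The two integrals equal $p\,\mathbb E_{\mathbb Q}M$ and $p\,\mathbb E_{\mathbb Q}[M(M-1)]$. On $\mathcal G$, the ball $B_v(y)$ around any $y\in\eta\cap B$ contains all $k$ points of $(\eta+\delta_0)\cap B$. Hence $y$ is counted by $M$ exactly when $\eta$ avoids the crescent $C_y=B_v(y)\setminus B$.

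*Step 1: void probabilities near the boundary of the hole.* Condition on a configuration $\eta\cap B=\{y_1,\dots,y_{k-1}\}$ in $\mathcal G$. The space in (P5) is obtained from the closed span of $\{e_j\mathbf 1_{B^c}:j\ge k\}$ by multiplying with $\prod_i(1-y_i/z)$. This factor has modulus $1+O(v^{-1/2})$ on $B^c$.

For the projection onto such a space, the intensity at $z$ is $\sup_f|f(z)|^2/\|f\|^2$. The norm of its compression to $A$ is $\sup_f\int_A|f|^2/\|f\|^2$. The multiplication changes each of these by a factor $1+o(1)$. So the conditional intensity is $(1+o(1))\kappa$, and by (12) the norm is $O(1/v)$.

A kernel with trace $t$ and norm $s<1$ has void probability between $e^{-t/(1-s)}$ and $e^{-t}$. By Lemma 7(c), uniformly on $\mathcal G$ and for Borel sets $A'\subset A$,
$$\mathbb Q\big(\eta(A')=0\mid\eta\cap B\big)=\exp\Big(-(1+o(1))\frac{v^2|A'|}{2\pi}\Big).\tag{16}$$

If $|y|\le v^{-2}$, then $C_y\subset A$ and $|C_y|=(2+o(1))v|y|$. So $y$ is counted with conditional probability $\exp(-(1+o(1))v^3|y|/\pi)$.

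If $v^{-2}\le|y|\le\sqrt v$, then $C_y$ contains the set
$$\{v<|z|\le v+v^{-2}/4,\ |\arg(z/y)|\le\pi/3\},$$
because $|z-y|^2\le|z|^2-v|y|+|y|^2\le v^2$ there. This set has area at least $\pi/(6v)$. By (16), $y$ is counted with conditional probability at most $e^{-v/13}$.

*Step 2: the moments of $M$.* By Step 1 and Lemma 7(b), the $\mathbb Q$-probability that $M$ counts a point outside $B_{v^{-2}}$ is negligible.

Given $I$, the intensity of $\eta\cap B$ is $\sum_{j\in I}|e_j|^2/\lambda_j$. Since $\lambda_j\ge\int_{B_1}|e_j|^2\ge e^{-1}/(j+1)!$, we have
$$|e_j(y)|^2/\lambda_j\le e(j+1)|y|^{2j}/\pi .$$
So on $B_{v^{-2}}$ this intensity is $O(|y|^2)$, uniformly in $I$. As $\mathbb Q(1\in I)\to1$, its $\mathbb Q$-mean is $(1+o(1))|y|^2/\pi$ there. Up to negligible terms,
$$\mathbb E_{\mathbb Q}M=\int_{B_{v^{-2}}}(1+o(1))\frac{|y|^2}\pi\,e^{-(1+o(1))v^3|y|/\pi}\,dy\sim\int_0^\infty2s^3e^{-v^3s/\pi}\,ds=\frac{12\pi^4}{v^{12}} .$$

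Given $I$, the process $\eta\cap B$ is determinantal. The second factorial moment of $\eta(B_{v^{-2}})$ is therefore at most the square of its mean, and that mean is $O(v^{-8})$. This gives $\mathbb E_{\mathbb Q}[M(M-1)]=O(v^{-16})$. ∎

### 5.5. Conclusion

*Proof of Theorem 2.* Let $v=v_n$, so that $p=\tau/n^2$. Lemma 7(a) gives $v^4\sim8\log n$.

The KR distance is invariant under dilations. We may thus apply Theorem 1(c) with $W=nW_0$, $S=B_v$ and $T=B_{\log n}$. Then $E_1=0$ and $|W|p=\Lambda$. Since $\theta\le\pi^{-1}e^{-(\log n-2v)^2}$, the term $(1+\rho|T|)F$ decays faster than every power of $n$. Since $|\partial W_0|=0$, we have $\varepsilon\to0$, and
$$\gamma_\pm=(1+O(\varepsilon))\,|W|\int_T\big(q_2(0,y)-p^2\big)^\pm\,dy .$$

Let $k=1$. The annulus not covered by parts (a) and (c) of Lemma 9 has area $O(v^{5/3})$, and part (b) applies on it. Hence
$$\gamma_-\sim4\pi v^2p^2|W|=\frac{4\pi\tau\Lambda v^2}{n^2},\qquad\gamma_+=o(\gamma_-).$$
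Lemma 9 also gives
$$E_4=O\big(n^2(\log n)^4(p^3+p^2e^{-v^4/2000})\big)=o(n^{-2}).$$

Let $k\ge2$. Then $\gamma_-\le E_2=O(n^{-2}(\log n)^2)$. Lemma 10 gives
$$\gamma_+\sim12\pi^4\Lambda v^{-12},\qquad E_4=O\big(v^{-16}+p^{1/2}(\log n)^4\big).$$

In both cases $\gamma\to0$, $R=o(\gamma)$, and one of $\gamma_\pm$ is asymptotic to $\gamma$. Theorem 1(c) yields
$$\mathbf{d_{KR}}(\Psi_n,\nu)\sim\tfrac12(1+m(\Lambda))\,\gamma .$$
Inserting $v^4\sim8\log n$ gives the stated constants. ∎

*Proof of Corollary 3.* (a) By (11), the logarithmic derivative of $v\mapsto\prod_{j\ge k}G_j(v^2)$ is asymptotic to $-v^3$. Lemma 7(a) thus gives
$$n^2p(v_n+tv_n^{-3})\to\tau e^{-t}.$$
If $0<\tau'<\tau e^{-t}<\tau''$, then $v_n+tv_n^{-3}$ eventually lies between the radii associated with $\tau''$ and $\tau'$. Apply Theorem 2 to the two corresponding void probabilities, and let $\tau',\tau''\to\tau e^{-t}$.

(b) The eigenvalues form the determinantal process with kernel $\sum_{j<N}e_j\otimes\bar e_j$. Choose $s<1$ such that $nW_0+B_{v_n}\subset B_{sn}$ for large $n$. By (P2), the eigenvalues can be coupled with $\xi$ so that the two processes differ in $B_{sn}$ with probability at most
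$$\sum_{j\ge N}\mathbb P(Z_{s^2N}>j),$$
which is exponentially small in $N$. Once $v_n\ge\sqrt2$, a unit square contains at most $k$ selected points, so both thinnings have $O(N)$ points. Their KR distance is therefore exponentially small, and Theorem 2 gives the claim. ∎
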